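\documentclass{article}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\eul}{\mathrm{e}}
\newcommand{\Xn}{X^{(n)}}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}

\title{Rate-Optimal Greedy Conditioning for Realizations of Gaussian Random Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study how to choose the observations from which a Gaussian random variable in a Banach space is reconstructed, when the error is the norm of the realization minus its conditional expectation. We introduce a sequential rule: simulate two paths of the current error, plot one against the other, and observe the difference of the endpoints of a random edge of the convex hull. For every Gaussian random variable in every separable Banach space, this rule attains each polynomial rate that is attainable with arbitrary linear observations. There is no logarithmic loss, the constants are explicit, and the probability of a bad design is exponentially small. In the uniform norm and in all Choquet norms, one step costs at most two function values. We also show that the usual greedy rules are not rate-optimal. If the optimal exponent is $\alpha$, then the worst-case exponent is exactly $2\alpha^2/(2\alpha+1)$ when one maximizes the posterior variance, and exactly $\alpha(2\alpha+1)/(2\alpha+2)$ when one maximizes a single simulated path.
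\end{abstract}

\section{Introduction}\label{sec:intro}

Kriging reconstructs an unknown function from finitely many observations by conditioning a Gaussian prior. It is a standard method for computer experiments \cite{SWN}, in machine learning \cite{RW}, and in spatial statistics \cite{Stein}. When each observation requires an expensive simulation, the choice of the observations matters as much as the reconstruction, and this choice is usually made one step at a time.

For the posterior variance, the design problem is well understood. The $P$-greedy rule \cite{DSW} observes where the variance is currently largest. By the theory of reduced bases \cite{Binev,DPW}, it attains every polynomial rate for the maximal variance that any choice of linear functionals can attain. See \cite{SH} for kernels, \cite{WSHgreedy} for Gaussian random variables in Banach spaces, and \cite{NPU,NU} for recent sharp comparisons of greedy and optimal designs with widths.

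The posterior variance, however, describes the error of one functional at a time. The quantity one wants to control is $\|X-\Xn\|_E$, the distance between a realization and its reconstruction in the norm of the Banach space $E$. Winkle, Steinwart, and Haasdonk \cite{WSH} proved that a posterior standard deviation of order $n^{-\alpha}$, $\alpha>1/2$, yields a realization error of order $n^{-\alpha+1/2}$. For stationary processes on Euclidean domains, Wang, Tuo, and Wu \cite{WTW} lose only a logarithmic factor. These results bound the error of a given design. They leave open whether the design is good, and how to find one that is. The benchmark for this question is $\ell_n(X)$, the smallest expected error attainable with $n$ arbitrary linear observations \cite{LiLinde}. Its order is known for many particular processes, through expansions constructed for each of them \cite{KL,Ritter}.

In this paper, we give a single rule that attains this benchmark for all Gaussian random variables. For $E=C(T)$ it reads as follows.
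\begin{quote}
Simulate two independent paths $Z_1,Z_2$ of the current error. Form the convex hull of the planar points $\pm(Z_2(t),Z_1(t))$, where $t$ runs through a finite set of candidates. Draw a vertical line through the hull uniformly at random, and observe $X$ at the two points that span the upper edge hit by this line.
\end{quote}
We call this the \emph{hull rule}. It uses no information on the rate, the smoothness, or the optimal functionals. We also determine exactly what two simpler rules lose. If $\ell_n(X)\lesssim n^{-\alpha}$, the expected error after $n$ steps has the following order in the worst case.
\begin{center}
\begin{tabular}{ll}
\hline
Rule & Worst-case order\\
\hline
largest posterior variance ($P$-greedy) & $(n^{2\alpha}\ln n)^{-\alpha/(2\alpha+1)}$\\
maximizer of one simulated path & $(n^{2\alpha+1}\ln n)^{-\alpha/(2\alpha+2)}$\\
hull edge of two simulated paths & $n^{-\alpha}$\\
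\hline
\end{tabular}
\end{center}
Even the rule that always takes the single observation with the largest decrease of the expected error can lose a power of $n$, see Section \ref{sec:myopic}.

The closest earlier results concern errors that are sums of pointwise contributions. For the $L^2$ error, one samples the next point with probability proportional to the posterior variance. This is adaptive sampling \cite{DV}, also known as randomly pivoted Cholesky \cite{CETW,contRPC}; a version for sums of $p$th powers is given in \cite{DVar}. It is also known that, for Gaussian measures, function values attain the $L^2$ rate of general linear observations \cite{HWW}. Novak and Wo\'zniakowski \cite[Open Problem 8]{NW} asked about other $L^p$ norms, and the case of the uniform norm is a by-product of our analysis. We are not aware of an earlier sequential rule that is rate-optimal for realizations in general Banach spaces.

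The difficulty is that the expected norm is not a function of the pointwise variances. Many directions of small variance may dominate the error, while each admissible observation is dominated by a component of larger variance that hardly affects the norm. Such a component can cancel in the difference of two observations, but the rule has to find the right pair without knowing which components matter. Our main new ingredient, Lemma \ref{lem:edge}, shows that a random hull edge achieves this for all decompositions of the error at once.

Several surrounding ideas are borrowed. Bounding a product of successive errors by a determinant is the method of \cite{DV,DPW}. Mutual information is used as a potential in \cite{RVR,SKKS}, and the rule with one simulated path is a variant of Thompson sampling. The path along the hull is the one followed by the shadow vertex algorithm \cite{Borgwardt}, and the weights of its edges come from the classical expression of the mean width of a polytope as a sum over edges \cite{Schneider}.

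Section \ref{sec:prelim} fixes the notation and defines the three rules. The theorems are stated in Section \ref{sec:results}. Section \ref{sec:examples} applies them to concrete norms and describes the counterexamples. Section \ref{sec:proofs} contains the proofs, except for one moment estimate, which is derived in Appendix \ref{sec:appendix}.

\section{Preliminaries}\label{sec:prelim}

Let $(\Omega,\mathcal A,\mu)$ be a probability space, $E$ a real separable Banach space with norm $\|\cdot\|$, and $B_{E'}$ the closed unit ball of its dual $E'$. Let $X:\Omega\to E$ be Gaussian. The mean does not affect any of the errors below, so we assume that $X$ is centered. The letter $K$ denotes absolute constants. The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide constants that do not depend on the number of steps.

\subsection*{Conditioning}

For a finite set $F\subset E'$ we write
\begin{align*}
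X_F:=\EE\bigl(X\mid e'(X),\ e'\in F\bigr),\qquad Z_F:=X-X_F .
\end{align*}
The error $Z_F$ is centered Gaussian and independent of the observations. Its expected norm and the maximal posterior variance are
\begin{align*}
\err(F):=\EE\|Z_F\|,\qquad
P(F)^2:=\sup_{e'\in B_{E'}}\var e'(Z_F)=\|\cov(X)-\cov(X_F)\|_{E'\to E}.
\end{align*}
For independent centered Gaussian $U,W$, Jensen's inequality gives
\begin{align}\label{eq:jensen}
\EE\|W\|\le \EE\|U+W\|.
\end{align}
Hence further observations never increase the expected error. We have $P(F)\le\sqrt{\pi/2}\,\err(F)$, and Gaussian concentration \cite{LT} gives
\begin{align}\label{eq:conc}
\mu\bigl(\|Z_F\|>\err(F)+\sqrt{2\tau}\,P(F)\bigr)\le \eul^{-\tau},\qquad \tau>0 .
\end{align}

\subsection*{Benchmarks}

For $n\ge0$ we set
\begin{align*}
\ell_n(X):=\inf\{\err(F): F\subset E',\ |F|\le n\}.
\end{align*}
Up to an index shift and the choice of the moment, these are the approximation numbers of \cite{LiLinde}. No method based on $n$ linear observations has a smaller expected error, even if the observations are chosen adaptively and the reconstruction is nonlinear \cite{TWW}.

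We also compare with noisy observations. An \emph{experiment} is a vector
\begin{align*}
Y=\bigl(f_i'(X)+\zeta_i\bigr)_{i=1}^m ,
\end{align*}
where $m\ge0$, the $f_i'\in E'$ are arbitrary, and the $\zeta_i\sim\mathcal N(0,1)$ are independent of each other and of $X$. Its expected error and its mutual information with $X$ are
\begin{align*}
\err(Y):=\EE\|X-\EE(X\mid Y)\|,\qquad I(Y):=\tfrac12\ln\det\cov(Y).
\end{align*}
Taking the infimum over all experiments, we define
\begin{align*}
B_n(X):=\inf_Y\ \eul^{2I(Y)/n}\,\err(Y),\qquad n\ge1 .
\end{align*}

A positive non-increasing sequence $(c_n)_{n\ge0}$ is called \emph{$L$-doubling} if $c_{\lfloor n/2\rfloor}\le Lc_n$ for all $n$. For example, $C(n+1)^{-\alpha}$ is $2^\alpha$-doubling. Each rate $n^{-\alpha}(\ln n)^\beta$ with $\alpha>0$ and $\beta\in\RR$ is equivalent to a doubling sequence.

\subsection*{Selection Rules}

A \emph{dictionary} is a countable set $D=-D\subset B_{E'}$ with $\|x\|=\sup_{d\in D}d(x)$ for all $x\in E$. Every separable Banach space has one. For $E=C(T)$ with $T$ compact and metrizable, we take the functionals $\pm\delta_t$ with $t$ in a countable dense set.

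Fix a dictionary $D$ and a tolerance $\gamma\in(0,1]$. A rule produces finite sets $\emptyset=F_0\subset F_1\subset\cdots$ in $E'$. It may use simulations, which are independent of $X$. We write $\Xn:=X_{F_n}$. Thus $\err(F_n)$ is the expected error given the design. If $\err(F_{j-1})=0$, we put $F_j:=F_{j-1}$. Otherwise, step $j$ is defined as follows, where $Z_1,Z_2$ are independent simulations from the law of $Z:=Z_{F_{j-1}}$.

\medskip\noindent\textbf{The $P$-greedy rule} adds some $d\in D$ with $\var d(Z)\ge\gamma^2P(F_{j-1})^2$.

\medskip\noindent\textbf{The one-path rule} adds some $d\in D$ with $d(Z_1)\ge\gamma\|Z_1\|$.

\medskip\noindent\textbf{The hull rule} proceeds in three stages.
\begin{enumerate}
\item Before simulating, choose a finite symmetric set $D_j\subset D$ such that the seminorm $\|x\|_{D_j}:=\max_{d\in D_j}d(x)$ satisfies
\begin{align}\label{eq:weak}
\EE\|Z\|_{D_j}\ge\gamma\,\EE\|Z\| .
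\end{align}
Functionals that agree almost surely on $Z$ are identified.
\item The function $s\mapsto\|Z_1+sZ_2\|_{D_j}$ on $\RR$ is convex and piecewise linear. Let $d_0,\dots,d_M\in D_j$ be the functionals that give its linear pieces, from left to right.
\item Draw $k\in\{1,\dots,M\}$ with probability
\begin{align*}
\frac{(d_k-d_{k-1})(Z_2)}{2\|Z_2\|_{D_j}},
\end{align*}
and add $y_j:=d_k-d_{k-1}$ to $F_{j-1}$.
\end{enumerate}

By monotone convergence, \eqref{eq:weak} can always be met if $\gamma<1$. If $D$ is finite, one can take $D_j=D$ and $\gamma=1$. Almost surely, distinct functionals have distinct slopes $d(Z_2)$, so that $d_0,\dots,d_M$ are well defined. Their slopes increase from $-\|Z_2\|_{D_j}$ to $\|Z_2\|_{D_j}>0$, so the probabilities in the third stage sum to one. The points $(d_k(Z_2),d_k(Z_1))$ are the upper vertices of the hull described in the introduction.

The edge can be found without listing $D_j$. One draws $u$ uniformly from $[-\|Z_2\|_{D_j},\|Z_2\|_{D_j}]$ and minimizes $\|Z_1+sZ_2\|_{D_j}-us$ over $s\in\RR$; the minimizer is the selected kink.

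In each step of the hull rule we allow finitely many \emph{additional functionals} to be put into $F_j$. They may be chosen from a fixed countable set in any way that is independent of $X$. In particular, one may observe $d_{k-1}$ and $d_k$ separately, so that only dictionary elements have to be evaluated.

\section{Main Results}\label{sec:results}

We first compare the hull rule with all experiments. This requires no assumption on $X$ or $E$, and the statements about rates are consequences of it.

\begin{theorem}\label{thm:main}
Let $X$ be a Gaussian random variable in a separable Banach space, and let $(F_n)$ be generated by the hull rule for an arbitrary dictionary. Then, for all $n\ge1$ and $\tau>0$,
\begin{align}\label{eq:main1}
\mu\Bigl(\err(F_n)\le \frac{2.4}{\gamma}\,\eul^{3\tau/n}B_n(X)\Bigr)\ge1-\eul^{-\tau}
\end{align}
and
\begin{align}\label{eq:main2}
\mu\Bigl(\|X-\Xn\|\le \frac{2.4}{\gamma}\bigl(1+\sqrt{\pi\tau}\bigr)\eul^{3\tau/n}B_n(X)\Bigr)\ge1-2\eul^{-\tau}.
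\end{align}
Moreover, for every experiment $Y$ and every $\varepsilon\in(0,1)$,
\begin{align}\label{eq:main3}
\mu\Bigl(\err(F_n)>\frac{\err(Y)}{\gamma(1-\varepsilon)}\Bigr)\le\exp\Bigl(2I(Y)-\frac{2\varepsilon^2n}{\pi}\Bigr).
\end{align}
\end{theorem}

The first consequence is that polynomial rates are attained, including their logarithmic factors.

\begin{corollary}\label{cor:poly}
Let $(c_n)$ be $L$-doubling and $\ell_n(X)\le c_n$ for all $n\ge0$. Then the hull rule satisfies, for all $n\ge1$ and $\tau>0$,
\begin{align*}
\mu\Bigl(\err(F_n)\le\frac{10L^4}{\gamma}\,\eul^{3\tau/n}c_n\Bigr)&\ge1-\eul^{-\tau},\\
\mu\Bigl(\|X-\Xn\|\le\frac{10L^4}{\gamma}\bigl(1+\sqrt{\pi\tau}\bigr)\eul^{3\tau/n}c_n\Bigr)&\ge1-2\eul^{-\tau}.
\end{align*}
If a $P$-greedy functional is also added in each step, then almost surely
\begin{align*}
\limsup_{n\to\infty}\frac{\|X-\Xn\|}{c_n}\le\frac{KL^4}{\gamma}.
\end{align*}
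\end{corollary}

Taking $\tau=n$ shows that the design has expected error of order $c_n$ with probability at least $1-\eul^{-n}$. Exponential rates are preserved up to the constant in the exponent.

\begin{corollary}\label{cor:exp}
Let $C_1,C_2,\beta>0$ and $\ell_n(X)\le C_1\eul^{-C_2n^{\beta}}$ for all $n\ge0$. Then the hull rule satisfies, for all $n\ge1$ and $\tau>0$,
\begin{align*}
\mu\Bigl(\|X-\Xn\|\le\frac{5C_1}{\gamma}\bigl(1+\sqrt{\pi\tau}\bigr)\eul^{3\tau/n}\,\eul^{-\frac{C_2}{2}\lfloor n/4\rfloor^{\beta}}\Bigr)\ge1-2\eul^{-\tau}.
\end{align*}
\end{corollary}

Without any decay assumption, the rule comes arbitrarily close to the error of the best $m$ functionals.

\begin{corollary}\label{cor:rel}
Let $\ell_m(X)>0$, $\varepsilon\in(0,1)$, $\tau>0$, and
\begin{align*}
n\ge\frac{\pi}{2\varepsilon^2}\Bigl(2m\ln\frac{\ell_0(X)}{\varepsilon\,\ell_m(X)}+\tau\Bigr).
\end{align*}
Then the hull rule satisfies
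\begin{align*}
\mu\Bigl(\err(F_n)\le\frac{1+\varepsilon}{\gamma(1-\varepsilon)}\,\ell_m(X)\Bigr)\ge1-\eul^{-\tau}.
\end{align*}
\end{corollary}

We now turn to the two simpler rules. The $P$-greedy rule loses a power of $n$ in general, although it is rate-optimal for dictionaries of finite metric dimension.

\begin{theorem}\label{thm:pgreedy}
Let $\alpha>0$, and let $(F_n)$ be generated by the $P$-greedy rule.
\begin{enumerate}
\item[i)] If $\ell_n(X)\lesssim n^{-\alpha}$, then $\err(F_n)\lesssim(n^{2\alpha}\ln n)^{-\alpha/(2\alpha+1)}$ for $n\ge2$.
\item[ii)] For each $\gamma\in(0,1]$ there are $E$, $D$, and $X$ with $\ell_n(X)\lesssim n^{-\alpha}$ such that every run of the rule satisfies $\err(F_n)\gtrsim(n^{2\alpha}\ln n)^{-\alpha/(2\alpha+1)}$ for $n\ge2$.
\item[iii)] Assume that there are $C,\kappa>0$ such that $\{d(X):d\in D\}\subset L^2(\mu)$ is covered by at most $C\varepsilon^{-\kappa}$ balls of radius $\varepsilon$ for each $\varepsilon\in(0,1]$. If $\ell_n(X)\le c_n$ for a doubling sequence $(c_n)$, then $\err(F_n)\lesssim c_n$.
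\end{enumerate}
\end{theorem}

A single simulated path improves the exponent but does not close the gap.

\begin{theorem}\label{thm:onepath}
Let $\alpha>0$, and let $(F_n)$ be generated by the one-path rule.
\begin{enumerate}
\item[i)] If $\ell_n(X)\lesssim n^{-\alpha}$, then almost surely, for all large $n$,
\begin{align*}
\err(F_n)\lesssim(n^{2\alpha+1}\ln n)^{-\alpha/(2\alpha+2)}.
\end{align*}
\item[ii)] There are $E$, $D$, and $X$ with $\ell_n(X)\lesssim n^{-\alpha}$ such that, for $\gamma=1$, the reverse inequality holds almost surely for all large $n$.
\end{enumerate}
\end{theorem}

\begin{remark}
If $\ell_n(X)\lesssim n^{-\alpha}$, then combining \cite{WSHgreedy} with \cite{WSH} gives the exponent $\alpha-1/2$ for the $P$-greedy rule, provided that $\alpha>1/2$. By Theorem \ref{thm:pgreedy}, the true worst-case exponent is $\alpha-\frac12+\frac1{4\alpha+2}$ for all $\alpha>0$. As in \cite{WSH}, the observations made by the rules are exact. Noise enters only through the benchmark $B_n(X)$.
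\end{remark}

\section{Examples}\label{sec:examples}

\subsection{Kriging in the Uniform Norm}

Let $E=C(T)$. If both endpoints of each edge are observed, then $\Xn$ is the kriging predictor for a nested design with at most $2n$ points. By Corollary \ref{cor:poly}, it attains the polynomial rate of the best linear observations for every Gaussian process with continuous paths. Neither stationarity nor a condition on the compact metric space $T$ is needed. On a fixed set of $N$ candidates, step $j$ requires two simulations from the prior, $O(Nj)$ operations to condition them, and a planar convex hull.

For a Mat\'ern process whose RKHS is $H^s([0,1]^q)$, $s>q/2$, the estimates of \cite{WTW} give $\ell_n(X)\lesssim n^{-s/q+1/2}\sqrt{\ln n}$. For the fractional Brownian sheet on $[0,1]^q$ with Hurst index $h$, it is shown in \cite{KL} that
\begin{align*}
\ell_n(X)\asymp n^{-h}(\ln n)^{q(h+1/2)-h}.
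\end{align*}
The hull rule attains both rates. These processes are H\"older continuous in mean square, so by Theorem \ref{thm:pgreedy} iii) the $P$-greedy rule attains them as well.

\subsection{Choquet Norms}

The hull rule needs only the difference of two adjacent functionals. This difference can be simple even when the functionals are not. Let $T$ be finite, and let $\nu:2^T\to[0,\infty)$ be monotone and submodular, with $\nu(\emptyset)=0$ and $\nu(\{t\})>0$ for all $t$. Then
\begin{align*}
\|x\|:=\int_0^\infty\nu(\{t:|x(t)|>r\})\,\mathrm dr
\end{align*}
is a norm on $\RR^T$, see \cite{Lovasz}. Examples are the uniform norm, weighted $\ell^1$ norms, the Lorentz norms $\ell^{p,1}$, the mean of the $k$ largest absolute values, and sums of maxima over subregions.

The norm is linear on every set on which the functionals
\begin{align}\label{eq:roots}
\delta_t,\qquad \delta_t+\delta_{t'},\qquad \delta_t-\delta_{t'}\qquad(t,t'\in T)
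\end{align}
have constant signs. Hence $B_{E'}$ is a polytope, and we take $D_j=D$ to be its set of vertices. At a kink $s$ of $s\mapsto\|Z_1+sZ_2\|$, some functional $\tilde y$ from \eqref{eq:roots} with $\var\tilde y(Z)>0$ vanishes at $Z_1+sZ_2$. So does the difference $y$ belonging to this kink. Therefore
\begin{align*}
y(Z_1)\tilde y(Z_2)=y(Z_2)\tilde y(Z_1).
\end{align*}
For each of the finitely many pairs $(y,\tilde y)$, this is a null event unless $y(Z)$ and $\tilde y(Z)$ are proportional. Given the earlier data, observing $y$ is thus almost surely equivalent to observing $\tilde y$.

Consequently, Theorem \ref{thm:main} and the probability bounds of its corollaries hold for every Choquet norm with $\gamma=1$ and at most two function values per step. The constants depend on neither $T$ nor $\nu$. For the $\ell^1$ norm, the rule observes one point $t$, drawn with probability $|Z_2(t)|/\|Z_2\|_1$.

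\subsection{Two Competing Components}\label{sec:counter}

The lower bounds in Theorems \ref{thm:pgreedy} and \ref{thm:onepath} come from one construction. For $k\ge1$ and integers $m_k$ specified below, put
\begin{align*}
n_k:=2^k,\qquad a_k:=\frac{n_k^{-\alpha}}{\sqrt{\ln n_k}},\qquad b_k:=m_k^{-\alpha-1/2}.
\end{align*}
On $E_k:=\RR^{m_k}\times\RR^{2n_k}$ consider $X^k:=(b_k\xi^k,a_kz^k)$, where all $\xi^k,z^k$ are independent standard Gaussian vectors. We use two choices of the norm and of $m_k$:
\begin{align}
\|(x,v)\|&:=\max\{m_k^{-1/2}\|x\|_1,\|v\|_\infty\},& m_k&:=\bigl\lfloor(\gamma a_k)^{-2/(2\alpha+1)}\bigr\rfloor+1,\label{eq:exP}\\
\|(x,v)\|&:=m_k^{-1/2}\|x\|_1+\|v\|_\infty,& m_k&:=\bigl\lceil(n_k/a_k^2)^{1/(2\alpha+2)}\bigr\rceil.\label{eq:exT}
\end{align}
Let $E$ be the $c_0$-sum of the spaces $E_k$, let $X:=(X^k)_{k\ge1}$, and let $D$ consist of the extreme points of all the balls $B_{E_k'}$. With $u\in\{\pm m_k^{-1/2}\}^{m_k}$, these are $(u,0)$ and $(0,\pm e_i)$ in case \eqref{eq:exP}, and $(u,\pm e_i)$ in case \eqref{eq:exT}. Since $E$ embeds isometrically into $c_0(D)$, both cases are kriging problems in the uniform norm on a countable compact set.

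The two components of $X^k$ have dimensions $m_k$ and $2n_k$, and their expected norms are at most $m_k^{-\alpha}$ and $\sqrt6\,n_k^{-\alpha}$. Both dimensions grow geometrically in $k$. Hence $X\in E$ almost surely. Observing all components of dimension at most $r$ takes $O(r)$ functionals and leaves an expected error $O(r^{-\alpha})$. Thus $\ell_n(X)\lesssim n^{-\alpha}$.

In case \eqref{eq:exP}, the $P$-greedy rule spends its observations on $z^k$, although $\xi^k$ causes the larger error. In case \eqref{eq:exT}, the one-path rule observes $\xi^k$, but each time through a new coordinate of $z^k$, which acts as noise.

\subsection{Minimizing the Expected Error Step by Step}\label{sec:myopic}

One might instead add, in each step, the element $d\in D$ that minimizes $\err(F_{j-1}\cup\{d\})$. This rule satisfies no bound like that of Corollary \ref{cor:poly}. Given a large $n$, put
\begin{align*}
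m:=\bigl\lceil(n^{3\alpha+1}\ln n)^{1/(3\alpha+2)}\bigr\rceil,\quad a:=\frac{n^{-\alpha}}{\sqrt{\ln n}},\quad b:=m^{-\alpha-1/2},\quad c:=4n^{-\alpha-1}.
\end{align*}
Equip $\RR^m\times\RR^{2n}\times\RR^{2n}$ with the norm $m^{-1/2}\|x\|_1+\|v\|_\infty+\|w\|_1$. Let $X$ have independent coordinates, with standard deviations $b$, $a$, and $c$ in the three components. Let $D$ consist of the extreme points of $B_{E'}$ and the signed coordinate functionals of $w$. As above, $\ell_j(X)\le C(j+1)^{-\alpha}$ for all $j$, where $C$ depends only on $\alpha$.

Suppose that the observations so far are fewer than $n$ coordinates of $w$. A further such coordinate lowers the expected error by $\sqrt{2/\pi}\,c>3n^{-\alpha-1}$. An extreme point has posterior variance at least $a^2$. It therefore lowers the variance, and hence the standard deviation, of each coordinate of $x$ by at most the fraction $b^2/(ma^2)$, and of each coordinate of $w$ by at most the fraction $c^2/a^2$. It affects only one coordinate of $v$, which by symmetry lowers the expected value of $\|v\|_\infty$ by at most the fraction $1/(2n)$. Its total gain is at most
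\begin{align*}
\frac{m^{-\alpha}b^2}{ma^2}+\frac{2nc^3}{a^2}+\frac{\sqrt6\,n^{-\alpha}}{2n}
\le\Bigl(1+\frac{128\ln n}{n}+\frac{\sqrt6}{2}\Bigr)n^{-\alpha-1}<3n^{-\alpha-1}.
\end{align*}
So the first $n$ steps are all spent on $w$, and
\begin{align*}
\err(F_n)\ge\sqrt{2/\pi}\,m^{-\alpha}\asymp(n^{3\alpha+1}\ln n)^{-\alpha/(3\alpha+2)} .
\end{align*}

\section{Proofs of main results}\label{sec:proofs}

The proof of Theorem \ref{thm:main} has three parts. We first show that a random hull edge has little of its variance in any independent summand of the error that has small expected norm. We then introduce a determinant that measures how much remains to be learned about an experiment $Y$. Together, these show that the determinant decreases geometrically as long as the error is larger than $\err(Y)$, which cannot continue for long. The experiment appears only in the analysis.

\subsection*{Random Hull Edges}

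\begin{lemma}\label{lem:edge}
Let $Z=U+W$, where $U,W$ are independent centered Gaussian random variables in $E$. For $e'\in E'$ with $\var e'(Z)>0$, put
\begin{align*}
\rho(e'):=\frac{\var e'(W)}{\var e'(Z)}\in[0,1].
\end{align*}
Let $S\subset B_{E'}$ be finite and symmetric with $\EE\|Z\|_S>0$. Let $\hat y$ be the difference selected by the hull rule from the candidates $S$ and independent copies $Z_1,Z_2$ of $Z$. Then
\begin{align*}
\EE\bigl(\|Z_2\|_S\,\rho(\hat y)\bigr)\le\EE\|W\| .
\end{align*}
\end{lemma}

\begin{proof}
We may assume that $Z_2=U_2+W_2$, where $(U_2,W_2)$ is a copy of $(U,W)$ independent of $Z_1$. Functionals that agree almost surely on $Z$ also do so on $W$, so their identification is harmless.

Consider the polytope in $L^2(\mu)$ spanned by $\{d(Z):d\in S\}$. If $d(Z)$ is not a vertex, then almost surely $d$ is not the unique maximizer at $Z_1+sZ_2$ for any $s$. We may therefore remove all such $d$. After that, no three of the random variables $d(Z)$, $d\in S$, lie on a line.

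By the definition of the selection probabilities,
\begin{align}\label{eq:edge1}
2\,\EE\bigl(\|Z_2\|_S\,\rho(\hat y)\bigr)=\EE\sum_{k=1}^M\rho(d_k-d_{k-1})\,(d_k-d_{k-1})(Z_2).
\end{align}
Fix distinct $d,\tilde d\in S$, put $y:=\tilde d-d$, and let $A$ be the event that $(d_{k-1},d_k)=(d,\tilde d)$ for some $k$. We claim that
\begin{align}\label{eq:edge2}
\EE\bigl(\mathbf 1_A\,\rho(y)\,y(Z_2)\bigr)=\EE\bigl(\mathbf 1_A\,y(W_2)\bigr).
\end{align}

To prove this, put $h:=\EE(y(Z)Z)/\var y(Z)$ and, for $i=1,2$,
\begin{align*}
\eta_i:=y(Z_i),\qquad R_i:=Z_i-\eta_ih,\qquad \omega:=y(W_2)-\rho(y)\eta_2 .
\end{align*}
Each $R_i$ is uncorrelated with $\eta_i$. Since $\cov(y(W_2),\eta_2)=\var y(W)$, also $\omega$ is uncorrelated with $\eta_2$. Hence $\eta_1$, $\eta_2$, $R_1$, and the pair $(R_2,\omega)$ are four independent centered Gaussian random variables.

The lines $s\mapsto d(Z_1+sZ_2)$ and $s\mapsto\tilde d(Z_1+sZ_2)$ cross at $s_*:=-\eta_1/\eta_2$, and
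\begin{align*}
R:=Z_1+s_*Z_2=R_1-\frac{\eta_1}{\eta_2}R_2 .
\end{align*}
For any third element $d^\circ\in S$, the random variable $(d^\circ-d)(Z)$ is not a multiple of $y(Z)$. Thus $(d^\circ-d)(R_1)$ has positive variance, and conditioning on $(\eta_1,\eta_2,R_2)$ shows that $d^\circ(R)\ne d(R)$ almost surely. So no third line passes through the crossing point, and up to a null set
\begin{align*}
A=\{\eta_2>0\}\cap\{d(R)=\|R\|_S\}.
\end{align*}
Now change the signs of $\eta_1$ and of $(R_2,\omega)$. This preserves the joint distribution, leaves $\eta_2$ and $R$ unchanged, and replaces $\omega$ by $-\omega$. Hence $\EE(\mathbf 1_A\omega)=0$, which is \eqref{eq:edge2}.

Summing \eqref{eq:edge2} over all ordered pairs $(d,\tilde d)$, we see that the right-hand side of \eqref{eq:edge1} equals
\begin{equation*}
\EE\sum_{k=1}^M(d_k-d_{k-1})(W_2)=\EE\bigl(d_M(W_2)-d_0(W_2)\bigr)\le2\,\EE\|W\|. \qedhere
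\end{equation*}
\end{proof}

\begin{corollary}\label{cor:edge}
In the setting of Lemma \ref{lem:edge}, put $\lambda:=\EE\|W\|/\EE\|Z\|_S$. Then
\begin{align*}
\EE\rho(\hat y)^{1/3}\le(2.4\,\lambda)^{1/3},\qquad\text{and}\qquad
\EE\rho(\hat y)\le1-\frac2\pi(1-\lambda)^2\quad\text{if }\lambda\le1 .
\end{align*}
\end{corollary}

\begin{proof}
Write $\rho:=\rho(\hat y)$ and $N:=\|Z_2\|_S/\EE\|Z\|_S$. By Lemma \ref{lem:edge} we have $\EE(N\rho)\le\lambda$. H\"older's inequality and Lemma \ref{lem:moments} give
\begin{align*}
\EE\rho^{1/3}\le\bigl(\EE(N\rho)\bigr)^{1/3}\bigl(\EE N^{-1/2}\bigr)^{2/3}\le(2.4\,\lambda)^{1/3}.
\end{align*}
If $\lambda\le1$, then the Cauchy--Schwarz inequality, the same lemma, and $0\le\rho\le1$ give
\begin{equation*}
(1-\lambda)^2\le\bigl(\EE(N(1-\rho))\bigr)^2\le\EE N^2\cdot\EE(1-\rho)^2\le\frac\pi2\,\EE(1-\rho). \qedhere
\end{equation*}
\end{proof}

\subsection*{Experiments and Determinants}

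Fix an experiment $Y$. For a finite set $F\subset E'$, put
\begin{align*}
W_F:=X-\EE\bigl(X\mid Y,\ e'(X),\ e'\in F\bigr),\qquad U_F:=Z_F-W_F .
\end{align*}
Then $U_F$ and $W_F$ are independent and centered Gaussian. By \eqref{eq:jensen},
\begin{align}\label{eq:WF}
\EE\|W_F\|\le\EE\|W_\emptyset\|=\err(Y).
\end{align}
Let $\rho_F(e'):=\var e'(W_F)/\var e'(Z_F)$. Finally, let $\Delta(F)$ be the determinant of the conditional covariance matrix of $Y$ given $e'(X)$, $e'\in F$.

\begin{lemma}\label{lem:det}
The function $\Delta$ is non-increasing with respect to inclusion, and $1\le\Delta(F)\le\Delta(\emptyset)=\eul^{2I(Y)}$. If $\var y(Z_F)>0$, then
\begin{align*}
\Delta(F\cup\{y\})=\rho_F(y)\,\Delta(F).
\end{align*}
\end{lemma}

\begin{proof}
The conditional covariance matrix of $Y$ is the identity plus the covariance matrix of $(f_i'(Z_F))_i$. The latter is positive semidefinite and decreases as $F$ grows. This proves the first two assertions. For the last one, consider the conditional covariance matrix of the pair $(Y,y(X))$. Computing its determinant by the two possible Schur complements gives
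\begin{equation*}
\var y(Z_F)\cdot\Delta(F\cup\{y\})=\Delta(F)\cdot\var y(W_F). \qedhere
\end{equation*}
\end{proof}

Next we construct experiments from exact observations by adding noise.

\begin{lemma}\label{lem:experiments}
Let $m\ge0$ and $\delta>0$.
\begin{enumerate}
\item[i)] For each $\theta\in(0,1]$ there is an experiment with $I(Y)\le m\ln(1/\theta)$ and $\err(Y)\le\ell_m(X)+\theta\ell_0(X)+\delta$. For $n>2m$ we have
\begin{align*}
B_n(X)\le2\,\ell_0(X)^{2m/n}\,\ell_m(X)^{1-2m/n}.
\end{align*}
\item[ii)] Let $(c_n)$ be $L$-doubling and $\ell_n(X)\le c_n$ for all $n\ge0$. Then there is an experiment with at most $2m$ components, $I(Y)\le4m\ln(2L)$, and $\err(Y)\le2(1+\delta)c_m$. For $n\ge1$ we have
\begin{align*}
B_n(X)\le4L^4c_n .
\end{align*}
\end{enumerate}
\end{lemma}

\begin{proof}
Let $G_0\supset G_1\supset\dots\supset G_J=\emptyset$ be finite subsets of $E'$, and let $\theta_0,\dots,\theta_{J-1}\in(0,1]$. Put $V_k:=\operatorname{span}\{e'(X):e'\in G_k\}\subset L^2(\mu)$, and choose an orthonormal basis $(r_{k,i})_i$ of $V_k\ominus V_{k+1}$. With $h_{k,i}:=\EE(r_{k,i}X)$ we have
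\begin{align*}
Z_{G_{k+1}}=Z_{G_k}+\sum_ir_{k,i}h_{k,i},
\end{align*}
and the two summands are independent. By \eqref{eq:jensen}, the second one has expected norm at most $\err(G_{k+1})$.

Each $r_{k,i}$ is of the form $f'(X)$ with $f'\in E'$, so
\begin{align*}
Y_{k,i}:=(\theta_k^{-2}-1)^{1/2}\,r_{k,i}+\zeta_{k,i}
\end{align*}
defines an experiment. Its components are independent with variances $\theta_k^{-2}$, and the conditional variance of $r_{k,i}$ given $Y$ is $\theta_k^2$. Thus $X-\EE(X\mid Y)$ has the same law as $Z_{G_0}+\sum_k\theta_k\sum_ir_{k,i}h_{k,i}$. It follows that
\begin{align}\label{eq:exper}
I(Y)\le\sum_{k<J}|G_k\setminus G_{k+1}|\ln\frac1{\theta_k},\qquad
\err(Y)\le\err(G_0)+\sum_{k<J}\theta_k\,\err(G_{k+1}).
\end{align}

For i), take $J=1$ and a nearly optimal set $G_0$ with at most $m$ elements. This gives the experiment, and hence $B_n(X)\le\theta^{-2m/n}(\ell_m(X)+\theta\ell_0(X))$. Choose $\theta=\ell_m(X)/\ell_0(X)$, or let $\theta\to0$ if $\ell_m(X)=0$.

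For ii), let $J$ be minimal with $2^J>m$. For $0\le k\le J$ there is a set with at most $\lfloor m/2^k\rfloor$ elements and expected error at most $(1+\delta)L^kc_m$. Let $G_k$ be the union of these sets over the indices $k,\dots,J$, and put $\theta_k:=(2L)^{-k-1}$. Then $|G_0|\le2m$. Since $\sum_{k\ge0}(k+1)2^{-k}=4$, the bounds \eqref{eq:exper} give the stated properties of $Y$. Finally, for $m=\lfloor n/8\rfloor$ we have $\eul^{2I(Y)/n}\le2L$ and $c_m\le L^3c_n$. Letting $\delta\to0$ gives the bound on $B_n(X)$.
\end{proof}

The determinant also controls the variances of any sequence of observations. We use Sudakov's inequality \cite[Theorem 3.18]{LT}: if $k+1$ centered jointly Gaussian random variables have pairwise $L^2$ distances at least $q$, then their expected maximum is at least $q\sqrt{\ln(k+1)}/K$.

\begin{lemma}\label{lem:pivots}
Let $G_0\subset\dots\subset G_n$ be finite subsets of $E'$, let $e_j'\in G_j\cap B_{E'}$, and let $p_j$ be the standard deviation of $e_j'(Z_{G_{j-1}})$. Then
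\begin{align*}
\Bigl(\prod_{j=1}^np_j\Bigr)^{1/n}\le\frac{K\,B_n(X)}{\sqrt{\ln(n+1)}} .
\end{align*}
In particular, if every step of a rule adds a $P$-greedy functional, then
\begin{align}\label{eq:Pbound}
P(F_n)\le\frac{K\,B_n(X)}{\gamma\sqrt{\ln(n+1)}} .
\end{align}
\end{lemma}

\begin{proof}
We may assume that all $p_j$ are positive. Fix an experiment $Y$, and let $q_j$ be the standard deviation of $e_j'(W_{G_{j-1}})$. By Lemma \ref{lem:det},
\begin{align*}
\prod_{j=1}^n\frac{q_j^2}{p_j^2}\ge\prod_{j=1}^n\frac{\Delta(G_j)}{\Delta(G_{j-1})}\ge\eul^{-2I(Y)}.
\end{align*}
For each $e'\in E'$, the variable $e'(W_{G_{j-1}})$ is an orthogonal projection of $e'(W_\emptyset)$, and it vanishes for $e'\in G_{j-1}$. Hence $e_j'(W_\emptyset)$ has $L^2$ distance at least $q_j$ from $0$ and from every $e_i'(W_\emptyset)$ with $i<j$.

Let $q_k^*$ be the $k$th largest of the $q_j$. Sudakov's inequality, applied to $0$ and the variables belonging to the $k$ largest $q_j$, gives
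\begin{align*}
q_k^*\sqrt{\ln(k+1)}\le K\err(Y).
\end{align*}
By concavity, $\ln(k+1)\ge\frac kn\ln(n+1)$ for $k\le n$. Using $n!\ge(n/\eul)^n$, we obtain
\begin{align*}
\Bigl(\prod_{j=1}^np_j\Bigr)^{1/n}\le\eul^{I(Y)/n}\Bigl(\prod_{k=1}^nq_k^*\Bigr)^{1/n}\le\frac{K\sqrt{\eul}\,\eul^{I(Y)/n}\err(Y)}{\sqrt{\ln(n+1)}} .
\end{align*}
Taking the infimum over $Y$ proves the first assertion. For $P$-greedy functionals we have $p_j\ge\gamma P(F_{j-1})\ge\gamma P(F_n)$, which gives \eqref{eq:Pbound}.
\end{proof}

\subsection*{Proof of the Main Theorem and its Corollaries}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix an experiment $Y$, and write $\err_j:=\err(F_j)$ and $\Delta_j:=\Delta(F_j)$. Let $\EE_j$ denote the conditional expectation given everything that precedes the simulations of step $j$, including the choice of $D_j$.

Suppose that $\err_{j-1}>0$ and put $F:=F_{j-1}$. By Lemma \ref{lem:det} we have $\Delta_j\le\rho_F(y_j)\Delta_{j-1}$, whatever additional functionals are used. We apply Corollary \ref{cor:edge} to $Z_F=U_F+W_F$ and $S=D_j$. By \eqref{eq:weak} and \eqref{eq:WF},
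\begin{align}\label{eq:lambda}
\lambda\le\frac{\err(Y)}{\gamma\,\err_{j-1}} .
\end{align}
With $Q:=2.4\,\err(Y)/\gamma$, this yields
\begin{align*}
\EE_j\bigl((\err_{j-1}\Delta_j)^{1/3}\bigr)\le(Q\,\Delta_{j-1})^{1/3}.
\end{align*}
The same inequality is trivial if $\err_{j-1}=0$. By induction,
\begin{align*}
\EE\Bigl(\Bigl(\Delta_n\prod_{j=0}^{n-1}\err_j\Bigr)^{1/3}\Bigr)\le\bigl(Q^n\eul^{2I(Y)}\bigr)^{1/3}.
\end{align*}
We have $\Delta_n\ge1$ and $\err_j\ge\err_n$ for $j<n$. The rule does not depend on $Y$, so we may take the infimum over all experiments and obtain
\begin{align*}
\EE\bigl(\err_n^{n/3}\bigr)\le\bigl(2.4\,B_n(X)/\gamma\bigr)^{n/3}.
\end{align*}
Markov's inequality gives \eqref{eq:main1}. Since $F_n$ is independent of $X$, we can apply \eqref{eq:conc} conditionally on $F_n$. Together with $P(F_n)\le\sqrt{\pi/2}\,\err_n$, this gives \eqref{eq:main2}.

For \eqref{eq:main3}, let $A_j$ be the event that $\gamma(1-\varepsilon)\err_j>\err(Y)$. These events decrease with $j$. On $A_{j-1}$ we have $\lambda\le1-\varepsilon$ by \eqref{eq:lambda}, so the second bound of Corollary \ref{cor:edge} gives
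\begin{align*}
\EE_j(\mathbf 1_{A_j}\Delta_j)\le\Bigl(1-\frac{2\varepsilon^2}{\pi}\Bigr)\mathbf 1_{A_{j-1}}\Delta_{j-1}.
\end{align*}
Hence $\mu(A_n)\le\EE(\mathbf 1_{A_n}\Delta_n)\le\exp(2I(Y)-2\varepsilon^2n/\pi)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:poly}]
The two probability bounds follow from Theorem \ref{thm:main} and Lemma \ref{lem:experiments} ii). If $P$-greedy functionals are added, then \eqref{eq:Pbound} gives $P(F_n)\le KL^4c_n/(\gamma\sqrt{\ln(n+1)})$. Use the first probability bound and \eqref{eq:conc} with $\tau=2\ln(n+1)$. They show that $\|X-\Xn\|\le KL^4c_n/\gamma$ outside an event of probability at most $2(n+1)^{-2}$. The Borel--Cantelli lemma completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:exp}]
Take $m=\lfloor n/4\rfloor$ in Lemma \ref{lem:experiments} i). Since $2m/n\le1/2$ and $\ell_m(X)\le\ell_0(X)$, we obtain
\begin{align*}
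B_n(X)\le2\sqrt{\ell_0(X)\ell_m(X)}\le2C_1\eul^{-C_2m^\beta/2}.
\end{align*}
Now apply \eqref{eq:main2}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rel}]
Apply \eqref{eq:main3} to the experiment of Lemma \ref{lem:experiments} i) with $\theta=\varepsilon\ell_m(X)/\ell_0(X)$, and let $\delta\to0$.
\end{proof}

\subsection*{Proofs for the Simpler Rules}

\begin{proof}[Proof of Theorem \ref{thm:pgreedy}]
i) Let $F,G\subset E'$ be finite with $|G|\le m$. Then $Z_F=Z_{F\cup G}+\sum_{i\le m}r_ih_i$, where the $r_i$ are independent standard normal variables, independent of $Z_{F\cup G}$, and some of the $h_i\in E$ may vanish. For $e'\in B_{E'}$ we have $\sum_ie'(h_i)^2\le P(F)^2$. Hence $\|\sum_ir_ih_i\|^2\le P(F)^2\sum_ir_i^2$. Taking expectations and the infimum over $G$ gives
\begin{align*}
\err(F)\le\ell_m(X)+\sqrt m\,P(F).
\end{align*}
By \eqref{eq:Pbound} and Lemma \ref{lem:experiments} ii), $P(F_n)^2\lesssim(n^{2\alpha}\ln n)^{-1}$. The choice $m=\lceil(n^{2\alpha}\ln n)^{1/(2\alpha+1)}\rceil$ proves the claim.

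ii) Take case \eqref{eq:exP} of Section \ref{sec:counter}, where $b_k<\gamma a_k$. During the first $n_k$ steps, some coordinate of $z^k$ is unobserved, so the maximal posterior standard deviation is at least $a_k$. The functionals $(u,0)$ of block $k$ have posterior standard deviation at most $b_k$ and are therefore not selected. Thus $\xi^k$ is independent of these observations, and
\begin{align*}
\err(F_n)\ge m_k^{-1/2}\,\EE\|b_k\xi^k\|_1=\sqrt{2/\pi}\,m_k^{-\alpha}\qquad(n\le n_k).
\end{align*}
For $n_k/2<n\le n_k$ we have $m_k\asymp(n^{2\alpha}\ln n)^{1/(2\alpha+1)}$, as required.

iii) The set $\{d(Z_F):d\in D\}$ is an orthogonal projection of $\{d(X):d\in D\}$, and its diameter is at most $2P(F)$. Dudley's inequality \cite[Theorem 11.17]{LT} bounds the expected supremum by a constant times the integral, up to the diameter, of the square root of the logarithm of the covering numbers. Hence
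\begin{align*}
\err(F)\lesssim s\sqrt{\ln(1/s)}\qquad\text{whenever }P(F)\le s\le1/2,\ s>0 .
\end{align*}
By \eqref{eq:Pbound} and Lemma \ref{lem:experiments} ii), for $F=F_n$ and large $n$ we can take $s\asymp c_n/\sqrt{\ln n}$. A doubling sequence decays at most polynomially, so $\ln(1/s)\lesssim\ln n$ and $\err(F_n)\lesssim c_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:onepath}]
i) Fix $n\ge2$ and put $m:=\lceil(n^{2\alpha+1}\ln n)^{1/(2\alpha+2)}\rceil$. Lemma \ref{lem:experiments} ii) provides an experiment with at most $2m$ components, $I(Y)\lesssim m$, and $\err(Y)\lesssim m^{-\alpha}$. Put $Q:=160\,\err(Y)/\gamma$. Let $e_j'$ be the functional selected in step $j$, and put $p_j^2:=\var e_j'(Z_{F_{j-1}})$ and $\rho_j:=\rho_{F_{j-1}}(e_j')$. These variances are computed with the design held fixed.

Condition on the first $j-1$ steps, and suppose that $F:=F_{j-1}$ satisfies $\err(F)>Q$. Write the simulated path as $Z_1=U_1+W_1$, where $(U_1,W_1)$ is a copy of $(U_F,W_F)$. Since $Y$ has at most $2m$ components, $U_1=\sum_{i\le2m}r_ih_i$ with independent standard normal $r_i$. By the Cauchy--Schwarz inequality,
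\begin{align*}
e_j'(U_1)^2\le\sum_ie_j'(h_i)^2\cdot\sum_ir_i^2=(1-\rho_j)\,p_j^2\sum_ir_i^2 .
\end{align*}
The Paley--Zygmund inequality and Lemma \ref{lem:moments} show that $\|Z_1\|\ge\err(F)/2$ with probability at least $1/(2\pi)$. By Markov's inequality and \eqref{eq:WF}, each of the events $\|W_1\|>\gamma\err(F)/4$ and $\sum_ir_i^2>80m$ has probability at most $1/40$. So with probability at least $1/10$ we have $e_j'(U_1)\ge\gamma\err(F)/4$ and
\begin{align}\label{eq:good}
(1-\rho_j)\,p_j^2\ge\frac{\gamma^2\err(F_{j-1})^2}{1280\,m}.
\end{align}

Call step $j$ good if $\err(F_{j-1})\le Q$ or \eqref{eq:good} holds. By the Azuma--Hoeffding inequality, with probability at least $1-\eul^{-n/200}$ the first $n$ steps contain a set $J$ of $r:=\lceil n/20\rceil$ good steps. Suppose that this happens and that $\err(F_n)>Q$. Then \eqref{eq:good} holds for all $j\in J$, and Lemma \ref{lem:det} gives
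\begin{align*}
\frac{\gamma^2\err(F_n)^2}{1280\,m}\sum_{j\in J}p_j^{-2}\le\sum_{j\in J}(1-\rho_j)\le\sum_{j\in J}\ln\frac1{\rho_j}\le2I(Y)\lesssim m .
\end{align*}
Apply Lemma \ref{lem:pivots} to the chain formed by the sets $F_{j-1}$, $j\in J$, and $F_n$. With the inequality between the arithmetic and geometric means and Lemma \ref{lem:experiments} ii), we obtain
\begin{align*}
\sum_{j\in J}p_j^{-2}\ge r\Bigl(\prod_{j\in J}p_j\Bigr)^{-2/r}\gtrsim n^{2\alpha+1}\ln n\asymp m^{2\alpha+2}.
\end{align*}
Thus $\err(F_n)\lesssim m^{-\alpha}$. This also holds if $\err(F_n)\le Q$. The Borel--Cantelli lemma proves the claim.

ii) Take case \eqref{eq:exT} of Section \ref{sec:counter}, where $a_k^2/b_k^2\ge n_k/m_k$. Every element of $D$ acts on one block only, so the blocks remain independent under conditioning. Call an index $i$ used once a functional $(u,\pm e_i)$ of block $k$ has been selected.

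Consider one of the first $n_k$ steps, and let $(x,v)$ be block $k$ of the simulated path. If the rule selects from block $k$, then its index maximizes $|v_i|$. The simulated path is annihilated by all earlier functionals. So for a used index we have $v_i=\mp\langle u,x\rangle$, which has variance at most $b_k^2$. At least $n_k$ indices are unused, and their coordinates are independent with law $\mathcal N(0,a_k^2)$. Comparing both groups with the level $a_k$, we see that this step selects a used index with probability at most
\begin{align*}
2n_k\exp\Bigl(-\frac{n_k}{2m_k}\Bigr)+0.7^{\,n_k}.
\end{align*}
The ratio $n_k/m_k$ grows at least like a positive power of $n_k$, so these bounds remain summable over $k$ after multiplication by $n_k$. Hence almost surely, for all large $k$, no index of block $k$ is selected twice in the first $n_k$ steps.

For such a design, the observations of block $k$ are at most $n_k$ values $b_k\langle u_l,\xi^k\rangle$ with independent errors of variance $a_k^2$. The conditional covariance matrix $\Sigma$ of $\xi^k$ therefore satisfies
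\begin{align*}
\Sigma^{-1}=\mathrm{Id}+\frac{b_k^2}{a_k^2}\sum_lu_lu_l^{\top},\qquad(\Sigma^{-1})_{ii}\le1+\frac{b_k^2n_k}{a_k^2m_k}\le2 .
\end{align*}
It follows that $\Sigma_{ii}\ge1/(\Sigma^{-1})_{ii}\ge1/2$ for all $i$. Thus $\err(F_n)\ge m_k^{-\alpha}/\sqrt\pi$ for $n\le n_k$. For $n_k/2<n\le n_k$ we have $m_k\asymp(n^{2\alpha+1}\ln n)^{1/(2\alpha+2)}$, which completes the proof.
\end{proof}

\appendix
\section{Appendix}\label{sec:appendix}

It remains to prove the moment bounds used in Corollary \ref{cor:edge} and Theorem \ref{thm:onepath}. They follow by a standard crossing argument from the S-inequality of Lata{\l}a and Oleszkiewicz \cite{LO}, which can be stated as follows. Let $N$ be a continuous seminorm of a centered Gaussian random variable in a separable Banach space, and let $N_0$ be the absolute value of a nondegenerate centered real Gaussian variable. If $\mu(N\le t_0)=\mu(N_0\le t_0)$ for some $t_0>0$, then $\mu(N\le t)\le\mu(N_0\le t)$ for $0\le t\le t_0$, and the reverse inequality holds for $t\ge t_0$.

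\begin{lemma}\label{lem:moments}
Let $N$ be a continuous seminorm of a centered Gaussian random variable in $E$, with $\EE N=1$. Then
\begin{align*}
\EE N^2\le\frac\pi2\qquad\text{and}\qquad\bigl(\EE N^{-1/2}\bigr)^2\le2.4 .
\end{align*}
\end{lemma}

\begin{proof}
Let $g\sim\mathcal N(0,1)$ and $N_0:=\sqrt{\pi/2}\,|g|$, so that $\EE N_0=1$. The distribution function of $N$ is positive and log-concave on $(0,\infty)$, and hence continuous there. Put $H(t):=\mu(N_0\le t)-\mu(N\le t)$. Since
\begin{align*}
\int_0^\infty H(t)\,\mathrm dt=\EE N-\EE N_0=0,
\end{align*}
the function $H$ has a zero $t_0>0$. By the S-inequality, $H\ge0$ on $[0,t_0]$ and $H\le0$ on $[t_0,\infty)$. In particular, $\mu(N\le t)=O(t)$ as $t\to0$, so $\EE N^{-1/2}$ is finite. For the convex functions $\psi(t)=t^2$ and $\psi(t)=t^{-1/2}$, integration by parts gives
\begin{align*}
\EE\psi(N)-\EE\psi(N_0)=\int_0^\infty\bigl(\psi'(t)-\psi'(t_0)\bigr)H(t)\,\mathrm dt\le0 .
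\end{align*}
Finally, $\EE N_0^2=\pi/2$ and $(\EE N_0^{-1/2})^2=\Gamma(1/4)^2\,\pi^{-3/2}<2.37$.
\end{proof}

\end{document}
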